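# PROPER BAYES MINIMAX ESTIMATORS OF A NORMAL MEAN WITH UNKNOWN VARIANCE: IN LARGE SAMPLES FIVE DIMENSIONS ARE NECESSARY, WHATEVER THE PRIOR

Claude

*Autonomous unpublished manuscript*

We consider estimation of the mean of a $p$-variate normal distribution with covariance matrix $\sigma^2I$, $\sigma^2$ unknown, under the loss $|\delta-\theta|^2/\sigma^2$. Strawderman constructed proper Bayes minimax estimators for $p\ge5$ and samples of size at least 4. We show that, for every sample size beyond an absolute constant (which we do not compute), such estimators exist if and only if $p\ge5$. No symmetry, equivariance or smoothness is required of the prior. More generally, for fixed $p\ge3$ and $t\ge0$ and all sufficiently large samples, a proper prior with a minimax Bayes estimator can give $|\theta|/\sigma$ a finite moment of order $t$ if and only if $t<p-4$.

## 1. Introduction

Let $X\sim N_p(\theta,\sigma^2I)$ and $S\sim\sigma^2\chi^2_m$ be independent, with $\theta$ and $\sigma$ unknown. A sample of size $n$ reduces to this form with $m=p(n-1)$. We estimate $\theta$ under the loss

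$$L(\theta,\sigma,\delta)=|\delta-\theta|^2/\sigma^2. \tag{1.1}$$

An estimator is minimax exactly when its risk never exceeds $p$.

For known $\sigma$, Strawderman [10] found proper Bayes minimax estimators for $p\ge5$. Nonexistence in dimensions 3 and 4 is the subject of Strawderman [11]; see also Brown [1]. For unknown $\sigma$, Strawderman [12] proved existence when $(p-4)m>2p$. Further Bayes minimax estimators were given by Zinodiny, Strawderman and Parsian [13]. Maruyama and Strawderman [5, 6] obtained admissible minimax estimators for all $p\ge3$ and $m\ge2$, but their priors are improper. We know of no published result deciding whether a proper prior can give a minimax estimator for $p=3$ or $4$ when $\sigma$ is unknown.

We prove that it cannot, once $m$ exceeds a constant independent of the prior. For such $m$ the condition $p\ge5$ of [12] is therefore necessary as well as sufficient, among all probability distributions on $(\theta,\sigma)$. This follows from a bound on the tails of the prior. For $p\ge3$ and $m\ge m_0(p)$, every proper prior $G$ with a minimax Bayes estimator satisfies

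$$\int(1+|\theta|/\sigma)^{\mu}\,dG=\infty,\qquad \mu=\frac{(p-4)(m+2)}{m+2p-2}. \tag{1.2}$$

One cannot simply fix $\sigma$ and use the known variance theory, because the estimator is not Bayes in the resulting problem. For known variance, the bias of a Bayes estimator is proportional to the gradient of the expected log marginal density. For unknown variance, the posterior mean of $\sigma^{-2}$ enters this relation as a random factor. Its effect is of order $1/m$, which for $p=4$ is also the order of the margin available. Most of our work goes into bounding this effect uniformly over priors.

Section 2 gives an inequality satisfied by all minimax estimators. Section 3 applies it to Bayes estimators, and Section 4 contains remarks.

## 2. An inequality for minimax estimators

Let $p\ge3$, and put

$$c=\frac{2(p-2)}{m+2},\qquad \tau=\log\sigma^2,\qquad \rho=\frac{|\theta|}{\sigma},\qquad\omega=\frac{\theta}{|\theta|},\qquad Z=\frac{X-\theta}{\sigma},\qquad W=\frac S{\sigma^2}.$$

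Expectations and $L^j$ norms $\|\cdot\|_j$ are taken at a fixed parameter point, and $\|\cdot\|=\|\cdot\|_2$. On $\{\theta\ne0\}$ define

$$d\nu=|\theta|^{-p}\,d\theta\,d\tau=d(\log|\theta|)\,d\omega\,d\tau,\qquad \mathcal D=|\theta|\nabla_\theta-2c\,\omega\,\partial_\tau .$$

For a minimax estimator $\delta=X+g(X,S)$ set

$$h=\rho g/\sigma+cW\omega,\qquad \bar h=Eh .$$

For large $\rho$, $h$ measures the departure of $\delta$ from the extreme James–Stein rule $(1-cS/|X|^2)X$. Minimaxity and the triangle inequality give

$$\|g/\sigma\|\le2\sqrt p,\qquad \|h\|\le 2\sqrt p\,\rho+2(p-2). \tag{2.1}$$

As in Stein [8] and Strawderman [11], we start from a differential inequality for the bias.

**THEOREM 1.** *Let $\delta$ be minimax. Let $H>0$ be continuously differentiable on $\{\theta\neq0\}$, with $H(1+\rho^2)$ and $|\mathcal DH|^2/H$ both $\nu$-integrable. Then*

$$\int H\|h\|^2d\nu\le\int\Big\{2(p-2)H\,\omega\cdot\bar h+2\,\mathcal DH\cdot\bar h+2c\sqrt{2p}\,H\|h\|\Big\}d\nu. \tag{2.2}$$

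PROOF. The bias $Eg$ is smooth in the parameters, and the risk is $p+2\operatorname{div}_\theta Eg+\|g/\sigma\|^2$. First let $H\ge0$ have compact support. Multiply the nonpositive risk difference by $\rho^2H$ and integrate by parts in $\theta$. With $u=\rho g/\sigma=h-cW\omega$, we get

$$\int\big\{H\|u\|^2+2(p-2)H\,\omega\cdot Eu-2|\theta|\nabla_\theta H\cdot Eu\big\}d\nu\le0 .$$

Since $c^2m(m+2)=2(p-2)cm$ and $\int\theta\cdot\nabla_\theta H\,d\nu=0$, this becomes

$$\int\big\{H\|h\|^2-2cH\,\omega\cdot E(Wh)+2(p-2)H\,\omega\cdot\bar h-2|\theta|\nabla_\theta H\cdot\bar h\big\}d\nu\le0. \tag{2.3}$$

The score for $\tau$ is $\frac12(|Z|^2+W-m-p)$. Differentiating $Eu$ in $\tau$ therefore gives

$$E(Wh)=(m+2)\bar h+2\partial_\tau\bar h-E\{(|Z|^2-p)h\}.$$

Substitute this in (2.3), integrate by parts in $\tau$, and use $\operatorname{Var}|Z|^2=2p$. The result is (2.2).

For general $H$, insert cutoffs in $(\log|\theta|,\tau)$ which tend to 1 and whose derivatives tend uniformly to 0. By (2.1) and the hypotheses, dominated convergence applies. This completes the proof.

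## 3. The main result

Let $p\ge3$, and let $G$ be a probability distribution whose Bayes estimator $X+g$ is minimax. We use the notation

$$r=m+p,\qquad\varepsilon=(2/r)^{1/2},\qquad k=0.49 .$$

Constants $C$, and those in $O(\cdot)$, depend only on $p$ unless marked otherwise. Statements are made for all sufficiently large $m$, and $o(1)$ refers to $m\to\infty$. **All thresholds for $m$, and all $o(1)$ terms, are uniform in $G$.**

The marginal density of $(X,S)$ is proportional to $s^{m/2-1}M(x,s)$, where

$$M(x,s)=\int\sigma^{-r}\exp\{-(|x-\theta|^2+s)/2\sigma^2\}\,dG .$$

The Bayes risk is finite, so the Bayes estimator is almost everywhere unique and $g=\nabla_xM/(-2\partial_sM)$ (see, for example, [4]).

Fix a parameter point $\alpha=(\theta,\sigma)$ and use the coordinates

$$\xi=(Z,\zeta),\qquad \zeta=(|Z|^2+W-r)/\sqrt{2r}.$$

The law of $\xi$ is free of $\alpha$, has mean zero, and has convex support. As $m\to\infty$ its density converges locally uniformly to the standard normal density on $\mathbb R^{p+1}$. Each fixed moment of $|\xi|$, $W/r$ and $r/W$ remains bounded.

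The log likelihood ratio of the marginal law to the law at $\alpha$ is

$$F_\alpha(\xi)=\log\{\sigma^rM(X,S)\}+\tfrac12(|Z|^2+W).$$

It is *convex* in $\xi$, since $|X-\theta'|^2+S$ is affine in $\xi$ for every $\theta'$. With $Y=-2\sigma^2\partial_sM/M$, differentiation gives

$$\partial_\zeta F_\alpha=(1-Y)/\varepsilon,\qquad\nabla_ZF_\alpha=Y(Z+g/\sigma). \tag{3.1}$$

Put $K(\alpha)=EF_\alpha$ and $F^\circ=F_\alpha-K(\alpha)$. We also write $K(\theta,\tau)$. For fixed $G$ and $m$, $|\log M|$ is at most a multiple of $1+|x|^2+s+|\log s|$, so $K$ is finite and smooth. Also $K\le0$, since $-K$ is a Kullback–Leibler divergence.

Let $b=(W/r)^{1/2}$, $\alpha^*=(\theta+\sigma Z,\sigma b)$ and $\ell(\alpha)=F_\alpha(0)$. Substitution and Jensen's inequality give

$$F_\alpha(\xi)=\ell(\alpha^*)+I,\qquad \ell\le K, \tag{3.2}$$

where $I=\frac12|Z|^2+\frac r2(b^2-1-\log b^2)$. Each fixed moment of $I$ is bounded, because $0\le x-1-\log x\le(x-1)^2/x$.

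Finally, define $N=N(\alpha)\ge1$ by

$$e^{N}=e+E\exp\{kK(\alpha^*)-kK(\alpha)\}. \tag{3.3}$$

Since $K\le 0$, $N$ is locally bounded. It controls the irregularity of the marginal near $\alpha$.

**LEMMA 1.** *We have*

$$\|F^\circ\|_4+\|\partial_\zeta F_\alpha\|_4\le CN,\qquad\|Y-1\|_4\le C\varepsilon N. \tag{3.4}$$

*With $B=E(YZ\cdot g/\sigma)$,*

$$|\theta|\nabla_\theta K=E(Yh)-c\,\omega E(YW),\qquad2\partial_\tau K=r-E(YW)+B, \tag{3.5}$$

$$|B|\le CN\min(1,\varepsilon+\|h\|),\qquad \sigma|\nabla_\theta K|+\varepsilon|\partial_\tau K|\le CN, \tag{3.6}$$

$$k\{K(\theta,\tau-\varepsilon^2/k)-K(\theta,\tau)\}=EY-1+O(\varepsilon^2N). \tag{3.7}$$

PROOF. By (3.2), $Ee^{k(F^\circ-I)}\le e^N$. Markov's inequality then gives $\|F^\circ_+\|_{16}\le CN$. As $EF^\circ=0$, also $\|F^\circ\|_1\le CN$.

The value and gradient of a convex function at the center of a fixed ball are bounded by a constant times its $L^1$ norm on the ball. The tangent plane at 0 therefore gives $F^\circ\ge-CN(1+|\xi|)$. Hence $\|F^\circ\|_{16}\le CN$.

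Let $\xi^\pm$ be obtained from $\xi$ by replacing $W$ with $(1\pm\varepsilon)W$. This changes $\zeta$ by $\pm W/r$, so by convexity

$$|\partial_\zeta F_\alpha(\xi)|\le(r/W)\{|F^\circ(\xi^+)|+|F^\circ(\xi^-)|+|F^\circ(\xi)|\}.$$

The density of the law of $\xi^\pm$ relative to that of $\xi$ has second moment $(1-\varepsilon^2)^{-m/2}\le C$. Hölder's inequality and (3.1) now give (3.4).

Formulas (3.5) follow by differentiating $K=E\log\{\sigma^rM(\theta+\sigma Z,\sigma^2W)\}+r/2$. This is justified by (2.1), (3.4) and the local boundedness of $N$. The same bounds give $|B|\le CN$ and $\sigma|\nabla_\theta K|=|E(Yg/\sigma)|\le CN$.

If $\|h\|\le1$, then $2\sqrt p\,\rho\ge\|h-cW\omega\|\ge cm-1\ge\frac12$. Thus

$$\|h\|\le1\quad\text{implies}\quad1/\rho\le C. \tag{3.8}$$

In that case $B=E\{(Y-1)Z\cdot g/\sigma\}+E(Z\cdot h)/\rho=O(\varepsilon N+\|h\|)$. This proves the bound on $B$.

Let $L_t$ be the likelihood ratio of $(\theta,\tau+t)$ to $(\theta,\tau)$, and put $y=e^t-1$. Then

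$$K(\theta,\tau+t)-K(\theta,\tau)=E(F^\circ L_t)-\tfrac r2(e^t-1-t), \tag{3.9}$$

and, for $|y|<1$,

$$EL_t^2=(1-y^2)^{-r/2},\qquad E(L_t\zeta)=y/\varepsilon. \tag{3.10}$$

From (3.9), $\partial_\tau K=E(F^\circ\zeta)/\varepsilon$, which completes (3.6).

For $t=-\varepsilon^2/k$, (3.10) shows that $\|L_t-1-y\zeta/\varepsilon\|=O(\varepsilon^2)$. So the left side of (3.7) equals $-\varepsilon^2\partial_\tau K+O(\varepsilon^2N)$. By (3.4), $E(YW)=rEY+O(N)$. Hence (3.5) gives $\varepsilon^2\partial_\tau K=1-EY+O(\varepsilon^2N)$, and the lemma follows.

The case $p=4$ needs a bound on the fluctuation of $Y$ with a good numerical constant. We first treat the normal limit. Write sd for standard deviation.

**LEMMA 2.** *Let $\zeta$ be standard normal and let $A>0$. There is a bounded symmetric random variable $T$, independent of $\zeta$, with $ET^2\le4.68$, such that every convex $f$ with $\|f'(\zeta)\|_4\le A$ satisfies*

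$$\operatorname{sd}f'(\zeta)\le0.8\{Ef(\zeta+T)-Ef(\zeta)\}+0.005 .$$

PROOF. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For symmetric $T$ put

$$w_T(a)=E(\zeta+T-a)_+-E(\zeta-a)_+\ge0 .$$

Then $Ef(\zeta+T)-Ef(\zeta)=\int w_T\,df'$.

Let $T_0/\sqrt{1.56}$ have density $x^2\phi(x)$, so that $ET_0^2=4.68$. Using $x^2\phi=\phi+\phi''$ and $1+1.56=1.6^2$, we find

$$w_{T_0}(a)=\int_1^{1.6}\phi(a/x)\,dx+0.975\,\phi(a/1.6).$$

This is a mixture of the functions $\phi(a/x)$ with total mass $1.575$, under which $x^{-2}$ has integral less than $0.756<1.575/2$. By Jensen's inequality,

$$w_{T_0}(a)\ge1.575\,\phi(0)e^{-a^2/4}>0.628\,e^{-a^2/4}.$$

Comparing the bivariate normal probabilities of a square and its inscribed disc gives $4\Phi(a)(1-\Phi(a))\le e^{-a^2/2}$. Therefore

$$\operatorname{sd}1_{\{\zeta\ge a\}}<0.8\,w_{T_0}(a)\quad\text{for all }a. \tag{3.11}$$

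Let $\tilde\zeta$ be the point of $[-a_0,a_0]$ nearest to $\zeta$. Monotonicity of $f'$ gives $|f'(0)|\le2A$ and

$$\|f'(\zeta)-f'(\tilde\zeta)\|\le3A\,P(|\zeta|>a_0)^{1/4}.$$

Choose $a_0$ so that this is at most $0.005$. Then take $T=T_01_{\{|T_0|\le a_1\}}$, with $a_1$ so large that (3.11) holds for $T$ on $[-a_0,a_0]$. By Minkowski's inequality,

$$\operatorname{sd}f'(\tilde\zeta)\le\int_{[-a_0,a_0]}\operatorname{sd}1_{\{\zeta\ge a\}}\,df'(a)\le0.8\int w_T\,df' .$$

This proves the lemma.

For such a $T$ define

$$V(\alpha)=\operatorname{sd}\partial_\zeta F_\alpha=\varepsilon^{-1}\operatorname{sd}Y,\qquad \Delta(\alpha)=E_TK(\theta,\tau+\varepsilon T)-K(\theta,\tau)+\tfrac12ET^2 .$$

**LEMMA 3.** *Given $N_0$, one can choose $T$ and $\kappa\in(0,1)$, independently of $m$ and $G$, so that for large $m$:*

(a) *$V\le0.8\Delta+0.01$ wherever $N\le N_0$ and $\|h\|\le\kappa$;*

(b) *$|\Delta|\le C_TN$, and for each fixed $N_1$, $\Delta\ge-o(1)$ uniformly on $\{N\le N_1\}$.*

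PROOF. Take $T$ from Lemma 2 with $A=CN_0$, where $C$ is the constant in (3.4). The bound on $|\Delta|$ follows from (3.4), (3.9) and (3.10).

Consider any sequence of priors and parameter points along which $m\to\infty$ and $N$ is bounded. The convex functions $F^\circ$ are bounded in $L^1$ on each ball. A subsequence therefore converges locally uniformly to a convex function $F_\infty$ on $\mathbb R^{p+1}$, and the gradients converge almost everywhere [7, Theorems 10.9, 24.5 and 25.5].

For fixed $x$, $L_{\varepsilon x}\to\exp(x\zeta-x^2/2)$. The bounds (3.4) and (3.10) supply uniform integrability, so

$$V\to\operatorname{sd}\partial_\zeta F_\infty(Z,\zeta),\qquad\Delta\to EF_\infty(Z,\zeta+T)-EF_\infty(Z,\zeta), \tag{3.12}$$

where $(Z,\zeta)$ is now standard normal. The second limit is nonnegative by convexity. This proves (b).

If (a) failed for every $\kappa$, there would be such a sequence with $N\le N_0$, $\|h\|\to0$ and $V>0.8\Delta+0.01$. By (3.8) we may suppose that $\omega/\rho$ converges. Then $g/\sigma=(h-cW\omega)/\rho$ tends in probability to a constant vector $z_0$, and $Y$ tends in probability to 1.

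By (3.1), $\nabla_zF_\infty=z+z_0$ almost everywhere. Thus

$$F_\infty=\tfrac12|z|^2+z_0\cdot z+f(\zeta),$$

with $f$ convex and, by Fatou's lemma, $\|f'(\zeta)\|_4\le A$. Now (3.12) contradicts Lemma 2. This establishes (a).

*From here on, suppose that the integral in (1.2) is finite.* We shall reach a contradiction. Let $q=p+\mu$. Then

$$q(1+c)=c(r+2),\qquad q\to2(p-2). \tag{3.13}$$

For a number $R\ge1$ to be chosen, put

$$\chi=\{(\sigma+\sigma^{-1})(1+\rho)\}^{-\varepsilon^3}(1+\rho/R)^{-2},\qquad\psi=\rho^{kq}\chi,$$

$$H_0=\psi e^{kK},\qquad U=\int H_0\,d\nu>0 .$$

Uniformly in $R$, $|\mathcal D\log\psi|+|\partial_\tau\log\psi|\le C$. By (3.5) and (3.13),

$$\mathcal D\log H_0=kE(Yh)+kc(2-B)\omega+\mathcal D\log\chi. \tag{3.14}$$

**LEMMA 4.** *We have $\int H_0(1+\rho^2)d\nu<\infty$, and $R$ can be chosen so that*

$$\int H_0|\mathcal D\log\chi|^2d\nu\le C\varepsilon^6U. \tag{3.15}$$

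*Let $Q=(1+|Z|)^2(b+b^{-1})^2$. For measurable $f\ge0$ and $j=0,2$, uniformly in $R$,*

$$\int E\{Qf(\alpha^*)\}\rho^j\psi\,d\nu\le C\int f\rho^j\psi\,d\nu. \tag{3.16}$$

*In particular,*

$$\int H_0e^N d\nu\le CU,\qquad\int H_0e^N\rho^2d\nu<\infty. \tag{3.17}$$

PROOF. For fixed $(Z,b)$, the map $\alpha\mapsto\alpha^*$ preserves $d\theta\,d\tau$. It changes $1+\rho$ by a factor between $Q^{-1/2}$ and $Q^{1/2}$, and $\chi(\alpha)\le Q^2\chi(\alpha^*)$.

By (3.2) and Jensen's inequality, $e^{K(\alpha)}\le CEe^{\ell(\alpha^*)}$. With $\mu_+=\max(\mu,0)$, the change of variables gives

$$\int e^K(1+\rho)^{\mu_+}\sigma^{-p}d\theta\,d\tau\le C\int e^\ell(1+\rho)^{\mu_+}\sigma^{-p}d\theta\,d\tau .$$

The last integral is a multiple of the marginal expectation of $(1+|X|\sqrt{r/S})^{\mu_+}$. It is finite by our supposition. Hence $e^K\rho^q$ is $\nu$-integrable on $\{\rho\ge1\}$.

By Hölder's inequality, $H_0$ is integrable on that set even when the factor $(1+\rho/R)^{-2}$ is omitted. The same is true on $\{\rho<1\}$, because $K\le0$. This proves the first assertion. Since

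$$|\mathcal D\log\chi|\le C\{\varepsilon^3+\rho/(R+\rho)\},$$

dominated convergence gives (3.15) for $R$ large enough.

The density of $\rho^j\psi\,d\nu$ relative to $d\theta\,d\tau$ is $|\theta|^{-a}\sigma^{-j-kq}\chi$, where $a=p-j-kq$. By (3.13), $0\le a\le p-0.9$ for large $m$. For such $a$, all $x\ne0$ and all real $t$,

$$E\{(1+|Z|)^6|x+tZ|^{-a}\}\le C|x|^{-a}.$$

To see this, scale to $|t|=1$ and split the expectation at $|x+tZ|=|x|/2$. Now change variables to $\alpha^*$ in (3.16), integrate over $Z$ using this bound, and then integrate over $b$. This proves (3.16). Taking $f=e^{kK}$ gives (3.17).

We fix such an $R$.

**LEMMA 5.** *There is a $\kappa>0$, depending only on $p$, such that for large $m$*

$$\int_{\{\|h\|\le\kappa\}}H_0V^2d\nu\le3.9\,U .$$

PROOF. Since $V\le CN$, (3.17) lets us choose $N_0$ so that $\{N>N_0\}$ contributes at most $0.01U$. Take $T$ and $\kappa$ from Lemma 3. Part (b) of that lemma and (3.17) give $\int H_0\Delta_-d\nu=o(1)U$.

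Jensen's inequality, invariance of $\nu$ under shifts of $\tau$, and the bound on $\partial_\tau\log\psi$ give

$$\int H_0e^{k\Delta}d\nu\le e^{2.34k}E_T\int\psi(\theta,\tau)e^{kK(\theta,\tau+\varepsilon T)}d\nu\le(e^{2.34k}+o(1))U .$$

We use the elementary inequality $x_+^2\le\frac23(e^x-1+x_-)$, which holds because $x^2/(e^x-1)<0.648$ for $x>0$. It yields

$$0.64\int H_0\Delta_+^2d\nu\le\frac{1.28}{3k^2}\big(e^{2.34k}-1+o(1)\big)U\le3.82\,U .$$

By Lemma 3(a), the integral in question is at most $\{(\sqrt{3.82}+0.01)^2+0.01\}U<3.9U$. This completes the proof.

We can now define the function to be used in Theorem 1. Let

$$H_1(\theta,\tau)=H_0(\theta,\tau-\varepsilon^2/k),\qquad H_2=H_0e^N,\qquad H=H_1+\varepsilon^3H_2 .$$

The shift in $H_1$ compensates for the mean of $Y$. The term $H_2$ takes over where $Y$ is far from 1.

Put $\mathcal E=\int H\|h\|^2d\nu$. By Lemma 4 and (2.1), $\int H\,d\nu\le CU$, and both $\int H(1+\rho^2)d\nu$ and $\mathcal E$ are finite. Call a quantity *negligible* if it is $o(1)(\mathcal E+\varepsilon^2U)$.

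**LEMMA 6.** *Pointwise,*

$$H_0\le(1+o(1))H,\qquad\varepsilon N^2H_0\le C\varepsilon^{1/2}H. \tag{3.18}$$

*The integral $\int|H-H_0EY|\,\|h\|\,d\nu$ is negligible. Finally, up to a negligible term,*

$$\int\frac{|\mathcal DH|^2}H\,d\nu\le k^2\int H|\bar h|^2d\nu. \tag{3.19}$$

PROOF. By (3.7), $H_1/H_0=\exp\{EY-1+O(\varepsilon^2N)\}$. With (3.4) this gives

$$H_1\ge(1-C\varepsilon N)H_0,\qquad|H_1-H_0EY|\le C\varepsilon^2N^2e^{C\varepsilon N}H_0. \tag{3.20}$$

For small $\varepsilon$ and all $N\ge1$ we have $\varepsilon N^2\le\varepsilon^{1/2}(1+\varepsilon^3e^N)$, as one sees by treating $N\le\varepsilon^{-1/4}$ and $N>\varepsilon^{-1/4}$ separately. Therefore

$$H\ge(1-C\varepsilon^{1/2})(1+\varepsilon^3e^N)H_0,$$

and (3.18) follows.

By (3.20), (3.17), (3.18) and the Cauchy–Schwarz inequality,

$$\int|H-H_0EY|\,\|h\|\,d\nu\le C(\varepsilon^2+\varepsilon^{3/2})(U\mathcal E)^{1/2},$$

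which is negligible.

Write $\mathcal J(f)=\int|\mathcal Df|^2/f\,d\nu$. This functional is subadditive, homogeneous of degree one, and invariant under shifts of $\tau$. Thus

$$\mathcal J(H)\le\mathcal J(H_0)+\varepsilon^3\mathcal J(H_2).$$

By (3.14) and Lemma 1, $\mathcal D\log H_0=k\bar h+\eta$, where

$$|\eta|\le C\varepsilon N\|h\|+C\varepsilon^2N+|\mathcal D\log\chi| .$$

From (3.15), (3.17) and (3.18), $\int H_0|\eta|^2d\nu\le C(\varepsilon^{3/2}\mathcal E+\varepsilon^4U)$. Since $|k\bar h+\eta|^2\le(1+\varepsilon)k^2|\bar h|^2+2|\eta|^2/\varepsilon$, we obtain $\mathcal J(H_0)\le k^2\int H|\bar h|^2d\nu$ up to a negligible term.

It remains to show that $\varepsilon^3\mathcal J(H_2)$ is negligible. Put $f=e^{kK}$ and $\tilde f(\alpha)=Ef(\alpha^*)$, so that $H_2=eH_0+\psi\tilde f$. We have

$$\nabla_\theta\tilde f=E\nabla_\theta f(\alpha^*),\qquad\partial_\tau\tilde f=E\{\partial_\tau f(\alpha^*)+\tfrac12\sigma Z\cdot\nabla_\theta f(\alpha^*)\}.$$

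The differentiation is justified by (3.6), since $fN\le f\log(e+1/f)$ is bounded. By (3.6) and Cauchy–Schwarz,

$$\frac{|\mathcal D\tilde f|^2}{\tilde f}\le C\rho^2E\{Q\,(f\sigma^2|\nabla_\theta K|^2)(\alpha^*)\}+CE\{Q\,(fN^2)(\alpha^*)\}.$$

Now apply (3.16), the bound on $\mathcal D\log\psi$, and the estimate $|\theta||\nabla_\theta K|\le CN(1+\|h\|)$ from (3.5). We get

$$\mathcal J(H_2)\le e\,\mathcal J(H_0)+C\int H_0N^2(1+\|h\|^2)\,d\nu .$$

By (3.17) and (3.18), $\varepsilon^3$ times this is negligible. The lemma is proved.

We now combine the estimates. The next three displays hold up to negligible terms. Let $v^2=\|h\|^2-|\bar h|^2$.

The last term of (2.2) is at most $C\varepsilon^2(U\mathcal E)^{1/2}$ and so is negligible. Also $2|\mathcal DH\cdot\bar h|\le kH|\bar h|^2+|\mathcal DH|^2/(kH)$. Theorem 1 and (3.19) therefore give

$$2(p-2)\int H\,\omega\cdot\bar h\,d\nu\ \ge\ \mathcal E-2k\int H|\bar h|^2d\nu=0.02\,\mathcal E+0.98\int Hv^2d\nu. \tag{3.21}$$

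Next, $\omega\cdot\mathcal D=\partial_{\log|\theta|}-2c\,\partial_\tau$, and both $H_0$ and $\mathcal DH_0$ are integrable. Hence $\int\omega\cdot\mathcal DH_0\,d\nu=0$. Substitute (3.14) in this identity. The terms in $cB$ and $\mathcal D\log\chi$ are negligible by (3.6), (3.15) and (3.17). Writing $E(Yh)=\bar h\,EY+\operatorname{Cov}(Y,h)$ and using Lemma 6, we find

$$0\ \ge\ 2cU+\int H\,\omega\cdot\bar h\,d\nu-\varepsilon\int H_0Vv\,d\nu. \tag{3.22}$$

On $\{\|h\|>\kappa\}$ we have $\varepsilon H_0Vv\le C\varepsilon NH_0\|h\|^2/\kappa$, whose integral is negligible by (3.18). On the complement we use $\varepsilon Vv\le0.49v^2/(p-2)+(p-2)\varepsilon^2V^2/1.96$. Lemma 5 then gives

$$\varepsilon\int H_0Vv\,d\nu\le\frac{0.49}{p-2}\int Hv^2d\nu+\frac{3.9}{1.96}(p-2)\varepsilon^2U. \tag{3.23}$$

Since $c\ge(p-2)\varepsilon^2$, (3.21)–(3.23) imply

$$\Big(2-\frac{3.9}{1.96}\Big)(p-2)\varepsilon^2U+\frac{0.01}{p-2}\,\mathcal E\le o(1)(\mathcal E+\varepsilon^2U).$$

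Both coefficients on the left are positive, $0<U<\infty$, and $\mathcal E<\infty$. The inequality is therefore impossible once $m$ exceeds a bound depending only on $p$. This proves (1.2).

For $p\le2$, $X$ is admissible for each known $\sigma$ [8]. Averaging over $S$ and using strict convexity of the loss shows that $X$ is then the only minimax estimator. It is not proper Bayes, since $\nabla_xM=0$ is incompatible with an integrable marginal density.

For existence we use the result of Strawderman [12, Section 4]. His priors take $\theta/\sigma$ to be $N_p(0,\lambda^{-1}(1-\lambda)I)$ given $\lambda$, where $\lambda$ has density $(1-a)\lambda^{-a}$ on $(0,1)$. With a suitable proper prior on $\sigma$, the Bayes estimator is minimax whenever

$$0<2(1-a)<\mu_0,\qquad\mu_0=\frac{(p-4)m-2p}{m+2p-2}.$$

Under these priors $|\theta|/\sigma$ has a finite moment of every order $t\in[0,2(1-a))$. Note that $\mu_0>0$ for all $p\ge5$ and $m\ge11$, that $\mu_0\to p-4$, and that $\mu\le\max(p-4,0)$.

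Collecting these facts, we have proved the following.

**THEOREM 2.** *Consider the loss (1.1), and allow arbitrary probability distributions on $\mathbb R^p\times(0,\infty)$ as priors.*

(a) *For each $p\ge3$ there is an $m_0(p)$ such that, if $m\ge m_0(p)$, every prior $G$ with a minimax Bayes estimator satisfies*

$$\int(1+|\theta|/\sigma)^{(p-4)(m+2)/(m+2p-2)}\,dG=\infty .$$

(b) *There is an absolute constant $m_0$ such that, for all $m\ge m_0$ and all $p\ge1$, a proper Bayes minimax estimator exists if and only if $p\ge5$.*

(c) *Fix $p\ge3$ and $t\ge0$. For all sufficiently large $m$, there is a prior with a minimax Bayes estimator and $\int(1+|\theta|/\sigma)^t\,dG<\infty$ if and only if $t<p-4$.*

## 4. Remarks

In the sampling formulation, part (b) applies to every $n\ge m_0+1$, whatever the dimension. The constant $m_0$ comes in part from the compactness argument of Lemma 3, and we have no numerical value for it. Theorem 2 does not settle the pairs with $p\ge3$, $m<m_0$ and $(p-4)m\le2p$.

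For $p\ge5$ and large $m$, part (a) shows that the tails of Strawderman's priors are nearly as light as minimaxity permits. His priors attain every moment order below $\mu_0$, and no prior attains the order $\mu$. The gap is $\mu-\mu_0=4(p-2)/(m+2p-2)$.

The function $e^{kK}$, with $k$ just below $\frac12$, stands in for the square root of the marginal density. Superharmonicity of that square root is Stein's [9] sufficient condition for minimaxity when the variance is known; see also Fourdrinier, Strawderman and Wells [2]. The link between quadratic risk and the expected log marginal density, for known variance, is familiar from George, Liang and Xu [3].
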